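# Beyond the logarithmic factor in ρ-estimation of a density, a hazard rate, and a transition intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart [Sar17] bounded the squared Hellinger-type risk of ρ-estimators of a density, a hazard rate, or a transition intensity by a bias term plus $(d/n)\log^2(n/d)$. Here $d$ counts the intervals in the level sets of the ratios of the model. Under the same assumption, we replace the remainder by $(d/n)\log\theta$ for a penalized ρ-estimator, where $\theta\le e\vee(n/d)$ is a capacity of the model. For monotone, convex, and log-concave models, this gives $(d/n)\log\log(n/d)$. We deduce, in the three settings, the minimax rate for step functions with a given number of steps and of changes of monotonicity. We also show that the unpenalized estimator needs only one logarithm, without any independence assumption, and that this logarithm is unavoidable under dependent censoring.

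## 1. Introduction

### 1.1. Statistical settings

We wish to estimate a non-negative function $s$ in one of the frameworks below. The first three are those of [Sar17]. Throughout, $n\ge3$ and $\log_+x=\max\{\log x,1\}$.

**Framework 1** (Density). *The data are i.i.d. real variables $X_1,\dots,X_n$ with Lebesgue density $s$.*

**Framework 2** (Hazard rate). *The lifetimes $T_i$ have hazard rate $s$ and are independent of the censoring times $C_i$. The $n$ pairs are i.i.d., and the data are $X_i=T_i\wedge C_i$ and $D_i=1_{T_i\le C_i}$.*

**Framework 3** (Transition intensity). *The data are $n$ independent copies $X^{(i)}$ of a finite-state Markov process, as in [Sar17]. The state $0$ is absorbing, and $s$ is the intensity of the transition from $1$ to $0$.*

**Framework 4** (General counting process). *The data are a counting process with unit jumps and a predictable process $Y\ge0$. The compensator of the former is $t\mapsto\int_0^tsY$, and $\int_0^\infty sY<\infty$ a.s. Here $n$ is only a normalization.*

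### 1.2. On ρ-estimation in framework 1

The method is due to Baraud, Birgé and Sart [BBS17]. Its risk is bounded by a multiple of the squared Hellinger distance between $s$ and an element $f$ of the model, plus a remainder. For VC-subgraph models of dimension $d$, the remainder is of order $(d/n)\log_+(n/d)$ [BBS17, BB18]. Shape-constrained models were treated in [BB16], where the logarithm is cubed and $d$ depends on $f$.

Other methods also lead to powers of $\log n$. The log-concave maximum likelihood estimator has risk $O((\ell/n)\log^{5/4}n)$ at densities with $\ell$ log-affine pieces [KGS18]. The recent minimum-distance estimator of Compton and Li [CL26, Theorem 7] has a remainder of order $(d/n)\log^2n$ when the level sets of the ratios have VC dimension $d$.

### 1.3. On hazard rate and transition intensity estimation

The closest result to ours is Theorem 4 of [Sar17]. Suppose that, for $f$ in a subset $\bar S$ of the model $S$, each set $\{g>tf\}$, with $g\in S$ and $t>0$, is a union of at most $d_S(f)$ intervals. Then, in frameworks 1–3 and with probability at least $1-e^{-n\xi}$, a ρ-estimator satisfies

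$$h^2(s,\hat s)\le C\inf_{f\in\bar S}\Big\{h^2(s,f)+\frac{d_S(f)}n\log_+^2\frac n{d_S(f)}+\xi\log_+\frac1\xi\Big\}.\tag{1}$$

Section 3.4 of that paper conjectures that the exponent $2$ can be lowered for step functions in frameworks 2 and 3.

### 1.4. A capacity and new risk bounds

A bound depending only on $d$ and $n$ must contain one logarithm, because of histograms with free endpoints [BM98]. To go further, we attach to the model a capacity $\theta\in[e,e\vee n/d]$. Our main result, Theorem 4, replaces the last two terms of (1) by

$$\frac{d\log\theta}n+\xi.$$

No assumption is added. The capacity is at most $C\log_+(n/d)$ for monotone, convex, and log-concave models, whatever $s$ and the censoring distribution.

For step functions with $\ell$ steps and $k$ changes of monotonicity, we prove that the minimax rate in each of frameworks 1–3 is

$$\frac\ell n\log_+\log_+\frac n\ell+\frac kn\log_+\frac nk.$$

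Our estimator attains it without knowing $\ell$. To our knowledge, iterated-logarithm bounds are new in these frameworks, including density estimation.

We then return to the unpenalized estimator. We remove one logarithm from each of the last two terms of (1), in all four frameworks, which proves the conjecture above. In framework 4, the remaining logarithm can be necessary even when the capacity is bounded.

### 1.5. On related ideas

The rate $\ell\log\log(n/\ell)/n$ was discovered in isotonic regression by Gao, Han and Zhang [GHZ20], who also treated unimodal signals. Shen, Han and Han [SHH22] extended it to convex and higher-order splines. These works concern the quadratic loss in a sequence model. Our lower bound adapts the multiscale alternatives of [GHZ20].

Our capacity is a version, with several envelopes, of the one used by Alexander [Ale87] and by Giné and Koltchinskii [GK06] for bounded empirical processes. We also borrow the integration over level sets from [Bar16, Sar17], the truncation along a chain from [Oss87], and the form of the penalized criterion from [BBS17, BB18].

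### 1.6. Organization of the paper

Section 2 defines the estimators. Section 3 contains the probabilistic tools, the main theorem, and its applications. Section 4 deals with dependent data. All proofs are in Section 5.

## 2. The ρ-estimation method

### 2.1. Statistical setting and notations

Let $N$ be the counting measure of the observed events. In the four frameworks, these are respectively the $X_i$, the uncensored $X_i$, the times of transition from $1$ to $0$, and the jump times. Put $M(dt)=Y(t)\,dt$, where in frameworks 1, 2, 3 respectively

$$Y(t)=n,\qquad Y(t)=\sum_{i=1}^n1_{X_i\ge t\ge0},\qquad Y(t)=\sum_{i=1}^n1_{t>0,\ X^{(i)}_{t-}=1}.$$

These measures are $n$ times those of [Sar17]. We write $N(\varphi)=\int\varphi\,dN$, and likewise for other measures. Set

$$\Lambda=s\cdot M,\qquad Z=N-\Lambda,\qquad\nu=\mathbb EN=\mathbb E\Lambda,\qquad\hat n=N(\mathbb R).$$

Frameworks 2 and 3 are instances of framework 4; see [ABGK93], and Claim 3 of [Sar17] for the Markov case. In frameworks 1–3, $\hat n\le n$, and $\nu$ is atomless with $\nu(\mathbb R)\le n$.

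Let $\mathcal S$ be the set of Borel functions $\mathbb R\to[0,\infty)$ that are integrable (frameworks 1 and 3) or locally integrable (framework 2). In framework 4, $\mathcal S$ is any set of non-negative Borel functions that are a.s. all $M$-integrable. The loss is

$$h^2(f,g)=\frac1{2n}\int\big(\sqrt f-\sqrt g\big)^2dM.$$

We denote by $\mathcal I_d$ the class of unions of at most $d$ intervals. It is stable under increasing unions, and complements of its members lie in $\mathcal I_{d+1}$. The union and the intersection of a member of $\mathcal I_d$ and a member of $\mathcal I_{d'}$ lie in $\mathcal I_{d+d'}$.

The letters $c,C$ denote positive universal constants whose values may vary. A statement holds with probability at least $p$ if it holds on a measurable event of probability at least $p$. Expectations of non-measurable quantities are outer expectations.

### 2.2. Heuristics

Let $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$, with the conventions $\psi(\infty)=1$, $0/0=1$, and $x/0=\infty$ for $x>0$. The statistic of [Sar17] is

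$$T(f,g)=\frac1n\Big[N\big(\psi(g/f)\big)-\frac14M(g-f)\Big]=-T(g,f).$$

The following is a variant of Lemmas 1 and 3 of that paper.

**Lemma 1.** *For $f,g\in\mathcal S$,*

$$T(f,g)\le3h^2(s,f)-\tfrac13h^2(s,g)+\tfrac1nZ\big(\psi(g/f)\big),\qquad\Lambda\big(\psi^2(g/f)\big)\le2n\big[h^2(s,f)+h^2(s,g)\big].$$

The risk is thus governed by the fluctuations of $Z$. Informally, the factor $\log n$ is the price of the many positions at which $g/f$ can have a small bump. If $g/f$ is monotone on a known interval, any deviation extends to an endpoint of that interval. Only its scale remains free, and there are about $\log n$ scales. The capacity turns this observation into a bound.

### 2.3. The procedure

Given $S\subset\mathcal S$ and $\mathrm{pen}:S\to[0,\infty)$, put

$$\gamma(f)=\sup_{g\in S}\{T(f,g)-\mathrm{pen}(g)\}+\mathrm{pen}(f).$$

A *penalized ρ-estimator* on $S$ is any $\hat s\in S$ such that $\gamma(\hat s)\le\inf_S\gamma+1/n$. One exists, since $\gamma\ge0$. A constant penalty gives the ρ-estimator of [Sar17].

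## 3. Risk bounds of ρ-estimators

### 3.1. Two exponential inequalities

Let $\mathcal V_d$ be the set of functions $\varphi:\mathbb R\to[-1,1]$ such that $\{\varphi>t\}\in\mathcal I_d$ for all $t\in(-1,1)$.

**Theorem 1.** *Consider any of the four frameworks and let $x>0$. With probability at least $1-e^{-x}$, for all $d\ge1$ and $\varphi\in\mathcal V_d$,*

$$|Z(\varphi)|\le C\Big(\sqrt{\Lambda(\varphi^2)\alpha_d}+\alpha_d\Big),\qquad\alpha_d=d\log_+(\hat n/d)+x.$$

*In frameworks 1–3, this remains true if $\Lambda$ and $Z$ are replaced by $\nu$ and $N-\nu$. Both statements also hold for the restrictions of the measures to a deterministic Borel set $R$, with $N(R)$ in place of $\hat n$.*

We use this inequality locally to obtain a finer one.

**Definition 1.** *Let $\theta\ge e$. A class $\Phi$ of Borel functions $\mathbb R\to[-1,1]$ has $d$-capacity at most $\theta$ if the following holds for every $r\ge d$. There are at most $\theta^d$ Borel functions $F$, called envelopes, with $\nu(F^2)\le\theta r$, such that each $\varphi\in\Phi$ with $\nu(\varphi^2)\le r$ satisfies $|\varphi|\le F$ for one of them.*

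In frameworks 1–3, the envelope $F=1$ shows that every class has $d$-capacity at most $e\vee(n/d)$. A bound on the $d$-capacity is also a bound on the $d'$-capacity for $d'\ge d$.

**Theorem 2.** *Consider one of frameworks 1–3. Let $\Phi\subset\mathcal V_d$ be a deterministic class with $d$-capacity at most $\theta$, whose subgraphs have VC dimension at most $d$. Let $\varepsilon\in(0,1]$ and $x>0$. With probability at least $1-e^{-x}$,*

$$|Z(\varphi)|\le\varepsilon\Lambda(\varphi^2)+C_\varepsilon(d\log\theta+x)\qquad\text{for all }\varphi\in\Phi,$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

### 3.2. Assumptions on models

The hypothesis of Theorem 4 of [Sar17] is the following.

**Assumption 1.** *There are a non-empty set $\bar S\subset S$ and integers $d_S(f)\ge1$ such that $\{g>tf\}\in\mathcal I_{d_S(f)}$ for all $f\in\bar S$, $g\in S$, and $t>0$.*

Our main theorem needs only one of its consequences.

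**Assumption 2.** *The deterministic sets $S_1\subset S_2\subset\cdots\subset\mathcal S$ have a non-empty union $\bar S$, and $\{g>tf\}\in\mathcal I_d$ for all $f,g\in S_d$ and $t>0$.*

Indeed, under Assumption 1 one may take $S_d=\{f\in\bar S:d_S(f)\le d\}$.

Put $d(f)=\min\{d:f\in S_d\}$. Let $\theta_d$ be any common bound on the $d$-capacities of the classes

$$\Phi_d(f)=\{\psi(g/f)1_{f>0}:g\in S_d\},\qquad f\in S_d.$$

We can, and do, take $e\le\theta_d\le e\vee(n/d)$.

For the examples, fix an interval $I$, such as $\mathbb R$ or $[0,\infty)$. All the functions below belong to $\mathcal S$ and vanish outside $I$. "Pieces" are the cells of a partition of $I$ into intervals, which may depend on the function.

- $\mathcal U$ consists of the functions $a1_K$, where $a\ge0$ and $K$ is an interval.
- $\mathcal M_{\ell,k}$ consists of the functions that are constant on each of at most $\ell$ pieces, and monotone on each of at most $k+1$ pieces. The case $k=0$ is that of monotone step functions.
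- $\mathcal C_\ell$ consists of the functions that are convex or concave on $I$, and affine on each of at most $\ell$ pieces.
- $\mathcal L_\ell$ consists of the log-concave functions that are log-affine or zero on each of at most $\ell$ pieces.

With the convention $0\log_+(n/0)=0$, set

$$R_n(\ell,k)=\frac\ell n\log_+\log_+\frac n\ell+\frac kn\log_+\frac nk.$$

**Proposition 3.** *Let $S_1=\emptyset$ and, for $d\ge2$, let $\ell=\lfloor d/2\rfloor$. Assumption 2 holds in each case below. The stated choice of $\theta_d$ is valid for every atomless $\nu$ of mass at most $n$.*

1. *If $S_d=\mathcal U$, one may take $\theta_d\le5$.*
2. *If $S_d=\mathcal M_{\ell,k}$, with $k$ fixed, one may take $d\log\theta_d\le CnR_n(\ell,k)$.*
3. *If $S_d=\mathcal C_\ell$ or $S_d=\mathcal L_\ell$, one may take $d\log\theta_d\le CnR_n(\ell,0)$.*

In particular, these values of $\theta_d$ involve no unknown quantity.

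### 3.3. Main theorem

**Theorem 4.** *There is a universal constant $L_0\ge1$ with the following property. Consider one of frameworks 1–3 and suppose that Assumption 2 holds. Let $L\ge L_0$, and let $\hat s$ be a penalized ρ-estimator on $\bar S$ with*

$$\mathrm{pen}(f)=L\,\frac{d(f)\log\theta_{d(f)}}n.$$

*Then, whatever $s$, for all $f\in\bar S$ and $\xi>0$, with probability at least $1-e^{-n\xi}$,*

$$h^2(s,\hat s)\le86\,h^2(s,f)+30L\,\frac{d(f)\log\theta_{d(f)}}n+12L_0\,\xi.\tag{2}$$

*Consequently,*

$$\mathbb E[h^2(s,\hat s)]\le\inf_{f\in\bar S}\Big\{86\,\mathbb E[h^2(s,f)]+42L\,\frac{d(f)\log\theta_{d(f)}}n\Big\}.\tag{3}$$

*Remark 1.* Since $\log\theta_d\le\log_+(n/d)$, inequality (3) gains at least one logarithm over the risk bound of [Sar17], for every model covered there. Unlike (1), inequality (2) concerns a fixed $f$. This matters only for the deviation bound in frameworks 2 and 3, where $h$ is random. Theorem 6 below is uniform in $f$.

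*Remark 2.* Suppose that a model $S$ satisfies $\{g>tf\}\in\mathcal I_d$ for all $f,g\in S$ and $t>0$. Take $S_{d'}=\emptyset$ for $d'<d$ and $S_{d'}=S$ otherwise. The penalty is then constant, so Theorem 4 applies to the ordinary ρ-estimator, and neither $L_0$ nor $\theta_d$ has to be known. This covers each of the models $\mathcal U$, $\mathcal M_{\ell,k}$, $\mathcal C_\ell$, $\mathcal L_\ell$.

*Remark 3.* The penalty cannot be dropped in general. The Grenander estimator $\tilde s$ is a ρ-estimator on the cone of non-increasing functions [Sar17, Section 2.4]. When $s=1_{[0,1]}$, we have $n\int_0^1(\tilde s-1)^2/\log n\to1$ in probability [GP83]. Since $\tilde s(0+)$ is bounded in probability, the squared Hellinger risk of $\tilde s$ is at least $c\log n/n$ for large $n$.

*Remark 4.* We have not optimized the constants, and we do not address the computation of $\hat s$.

### 3.4. Risks under shape constraints

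The map $\ell\mapsto R_n(\ell,k)$ is non-decreasing. Theorem 4 with $L=L_0$ and Proposition 3 therefore give the following.

**Corollary 1.** *In frameworks 1–3, the penalized ρ-estimator on $\bigcup_\ell\mathcal M_{\ell,k}$ satisfies, whatever $s$,*

$$\mathbb E[h^2(s,\hat s)]\le C\inf_{\ell\ge1}\Big\{\inf_{f\in\mathcal M_{\ell,k}}\mathbb E[h^2(s,f)]+R_n(\ell,k)\Big\}.$$

*The same holds for $\mathcal C_\ell$ and for $\mathcal L_\ell$, with remainder $(\ell/n)\log_+\log_+(n/\ell)$. On $\mathcal U$, the remainder is $1/n$.*

No bound on $s$, on its support, or on the survival function is required. For step functions, the result is optimal.

**Theorem 5.** *Let $I=[0,\infty)$, $4\le\ell\le n$, and $0\le k\le\ell$. In each of frameworks 1–3,*

$$cR_n(\ell,k)\le\inf_{\tilde s}\sup\mathbb E[h^2(s,\tilde s)]\le CR_n(\ell,k),$$

*where the supremum is over all laws of the data for which $s\in\mathcal M_{\ell,k}$.*

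We do not claim matching lower bounds for $\mathcal C_\ell$ and $\mathcal L_\ell$.

## 4. Dependent observations

The next result concerns exactly the estimator and the assumption of [Sar17].

**Theorem 6.** *Consider any of the four frameworks, let $S$ satisfy Assumption 1, and let $\xi>0$. With probability at least $1-e^{-n\xi}$, every unpenalized ρ-estimator on $S$ satisfies*

$$h^2(s,\hat s)\le\inf_{f\in\bar S}\Big\{38\,h^2(s,f)+C\,\frac{d_S(f)}n\log_+\frac{\hat n}{d_S(f)}\Big\}+C\xi.$$

In frameworks 1–3 we have $\hat n\le n$, so this implies (1) and the conjecture of [Sar17]. In framework 4, the censoring may depend on the whole past of all individuals. In such generality, Theorem 4 fails, even for $\mathcal U$.

**Proposition 7.** *In framework 4, there are a rule defining $Y$ from the past events and a finite set $\mathcal U_0\subset\mathcal U$ such that $\mathbb E\hat n\le n$ for all $s\in\mathcal U_0$, and*

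$$\inf_{\tilde s}\max_{s\in\mathcal U_0}\mathbb E[h^2(s,\tilde s)]\ge\frac{\log n}{40\,n}.$$

## 5. Proofs

### 5.1. Proof of Lemma 1

Put $a=\sqrt s-\sqrt f$, $b=\sqrt s-\sqrt g$, and $\varphi=\psi(g/f)$. Expanding gives

$$\varphi s-\frac{g-f}4=\varphi\,\frac{(a+b)^2}4+\frac{a^2-b^2}2,\qquad\varphi\sqrt s=\varphi\,\frac{a+b}2+\frac{a-b}2.$$

Since $|\varphi|\le1$ and $(a+b)^2\le4a^2+\frac43b^2$, the first expression is at most $\frac32a^2-\frac16b^2$. The second is at most $|a|\vee|b|$ in absolute value, so $\varphi^2s\le a^2+b^2$. Integrate with respect to $M$. □

### 5.2. Proof of Theorem 1

Let $\Pi$ be either the counting measure of $n$ independent uniform points on $(0,n]$, or a unit Poisson process on $(0,\infty)$. Put $\lambda=\mathbb E\Pi$ and $Z_0=\Pi-\lambda$. In the first case we use two classical facts.

(a) For a Borel set $B$, $\mathbb E\sup_{A\in\mathcal I_d}|Z_0(A\cap B)|\le C\sqrt{d\lambda(B)}$. This follows from Theorems 2.6.7 and 2.14.1 of [VW96], with envelope $1_B$.

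(b) For a countable class of functions with $|\varphi|\le1$ and $\lambda(\varphi^2)\le v$, the variable $W=\sup|Z_0(\varphi)|$ satisfies $W\le C(\mathbb EW+\sqrt{vy}+y)$ with probability at least $1-e^{-y}$. This is Talagrand's inequality; see Chapter 5 of [Mas07].

For integers $d,q\ge1$, let $\mathcal G_{d,q}$ be the set of functions $\varphi:\mathbb R\to[0,1]$ that vanish outside $(0,d4^q]$ and satisfy $\{\varphi>t\}\in\mathcal I_d$ for all $t>0$. In the first case, we also require them to vanish outside $(0,n]$.

**Lemma 2.** *With probability at least $1-e^{-x}$, $|Z_0(\varphi)|\le C(\lambda(\varphi^2)+dq+x)$ for all $\varphi\in\mathcal G_{d,q}$.*

*Proof.* On $(0,d4^q]$, the first process converges in total variation to the second as $n\to\infty$. So it suffices to treat the first.

For $0\le k\le q$, divide $(0,d4^q]$ into right-closed cells of length $4^k$, called cells of generation $k$. A *forest* is a set of cells containing the $d$ cells of generation $q$, and the parent of each of its other members. A forest is determined by recording, in breadth-first order, which children of each member are present. Hence there are at most $16^b$ forests with $b$ cells.

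Fix a forest with $b$ cells. Let $b_k$ be the number of its cells of generation $k$, and $B_k$ their union. Let $\mathcal G$ consist of the $\varphi\in\mathcal G_{d,q}$ such that $\{\varphi>2^{-k-1}\}\subset B_k$ for all $k<q$. The set $\{\varphi>t\}$ then lies in $B_k$ if $2^{-k-1}\le t<2^{-k}$ and $k<q$, and in $B_q$ if $0<t<2^{-q}$. Integrating over $t$ and using (a), we get

$$\sup_{\mathcal G}\lambda(\varphi^2)\le\sum_{k=0}^q4^{-k}\lambda(B_k)\le b,\qquad\mathbb E\sup_{\mathcal G}|Z_0(\varphi)|\le C\sum_{k=0}^q\sqrt{db_k}\le C\sqrt{dqb}.$$

The last supremum can be taken over a countable subclass. Indeed, on each dyadic interval of length $2^{-m}$, replace $\varphi$ by its value at one point, chosen to be the atom of $\Pi$ if there is one. Then round down to a multiple of $2^{-m}$. The new function lies in $\mathcal G$, and its integrals against $\Pi$ and $\lambda$ converge to those of $\varphi$ as $m\to\infty$.

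Apply (b) with $y=x+4b$. Since $\sum_{b\ge1}16^be^{-4b}\le1$, with probability at least $1-e^{-x}$ we have $\sup_{\mathcal G}|Z_0(\varphi)|\le C(b+dq+x)$ for all forests at once.

Given $\varphi\in\mathcal G_{d,q}$, take in each generation $k<q$ the cells that meet $\{\varphi>2^{-k-1}\}$. This defines a forest whose class $\mathcal G$ contains $\varphi$. An interval of length $a$ meets at most $a4^{-k}+2$ cells of generation $k$. Therefore

$$b\le d+\sum_{k<q}\big[2d+4^{-k}\lambda(\varphi>2^{-k-1})\big]\le3dq+6\lambda(\varphi^2).\qquad\square$$

Replace $x$ by $x+d+q$ and take a union bound, so that Lemma 2 holds for all $d,q$ at once. Apply it to $u\varphi$ and optimize over $u\in(0,1]$. This gives

$$|Z_0(\varphi)|\le C\Big(\sqrt{\lambda(\varphi^2)(dq+x)}+dq+x\Big)\qquad\text{for all }d,q\text{ and }\varphi\in\mathcal G_{d,q}.\tag{4}$$

Now put $\kappa(u)=\inf\{t:\Lambda((-\infty,t])\ge u\}$ and $E=\{u>0:\kappa(u)<\infty\}$. On a product extension of the probability space, $N$ and $\Lambda$ are the images under $\kappa$ of $\Pi|_E$ and $\lambda|_E$.

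In framework 1, this is the quantile transformation. In framework 4, it is the time-change theorem [Mey71, Pap72]: a counting process with unit jumps and a continuous unbounded compensator is a unit Poisson process evaluated at that compensator. To make our compensator unbounded, map the time axis onto $(0,1)$ and append an independent Poisson process.

The map $\kappa$ is non-decreasing. So, for $\varphi\in\mathcal V_d$, the functions $(\varphi_\pm\circ\kappa)1_E$ belong to $\mathcal G_{d+1,q}$ with $q=\lceil\log_+(\Lambda(\mathbb R)/d)\rceil$. Thus (4) gives the theorem with $\Lambda(\mathbb R)$ in place of $\hat n$.

Taking $\varphi=1$ then shows that $\Lambda(\mathbb R)\le C(\hat n+1+x)$, whence $d\log_+(\Lambda(\mathbb R)/d)\le C\alpha_d$. The conclusion involves only the original variables, so Fubini's theorem brings it back to the original space.

It remains to justify the variants. In framework 4, restricting to $R$ amounts to replacing $Y$ by $Y1_R$. In frameworks 1–3, $N|_R$ counts the finite values among $n$ i.i.d. variables with values in $\mathbb R\cup\{+\infty\}$. The quantile representation therefore holds for the pair $(N|_R,\nu|_R)$. □

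### 5.3. Proof of Theorem 2

**Lemma 3.** *Consider one of frameworks 1–3 and let $u>0$.*

(i) *If $\phi$ is deterministic and $|\phi|\le b$, then $|Z(\phi)|\le C(\sqrt{\nu(\phi^2)u}+bu)$ with probability at least $1-4e^{-u}$.*

(ii) *Let $R$ be deterministic, $p\ge1$, and $\alpha=p\log_+(\nu(R)/p)+u$. With probability at least $1-3e^{-u}$, all $A\in\mathcal I_p$ contained in $R$ satisfy*

$$|Z(A)|\le C\big(\sqrt{\alpha\nu(A)}+\alpha\big),\qquad\nu(A)\le C(\Lambda(A)+\alpha).$$

*Proof.* For a bounded deterministic function $w$,

$$\mathbb Ee^{N(w)-\Lambda(e^w-1)}\le1,\qquad\mathbb Ee^{N(w)-\nu(e^w-1)}\le1.\tag{5}$$

The second bound follows from $\mathbb Ee^{N(w)}=(1+\nu(e^w-1)/n)^n$. The first coincides with it in framework 1. In the other frameworks, it comes from the exponential supermartingale of a counting process.

For (i), we may assume $b=1$. Use Markov's inequality with $w=-\phi^2$ in the first bound and $w=\phi^2$ in the second. This gives

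$$\Lambda(\phi^2)\le2N(\phi^2)+2u\le4\nu(\phi^2)+4u.$$

The choices $w=\pm\eta\phi$, with $0<\eta\le1$, give $|Z(\phi)|\le\eta\Lambda(\phi^2)+u/\eta$. Take $\eta=1\wedge\sqrt{u/\nu(\phi^2)}$.

For (ii), (5) gives $N(R)\le2\nu(R)+u$ with probability at least $1-e^{-u}$. On this event, $p\log_+(N(R)/p)\le C\alpha$. Apply both versions of Theorem 1, restricted to $R$, to $\varphi=1_A$. They show that $N(A)+\alpha$, $\Lambda(A)+\alpha$, and $\nu(A)+\alpha$ are within universal factors of one another. The two bounds follow. □

**Step 1: one envelope.** Fix $r\ge d$, one of the corresponding envelopes $F$, and $y>0$. Put

$$\Psi=\{\varphi\in\Phi:\nu(\varphi^2)\le r,\ |\varphi|\le F\},\qquad\beta=d\log(\theta r/d)+y,\qquad\beta_j=(j+1)\beta.$$

We show that, with probability at least $1-Ce^{-y}$, all $\varphi\in\Psi$ satisfy

$$|Z(\varphi)|\le C\big(\sqrt{r\beta}+\beta\big),\qquad\nu(\varphi^2)\le C\big(\Lambda(\varphi^2)+\beta\big).\tag{6}$$

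For $j\ge0$, let $B_j=\{t:2^{-j-1}<|t|<2^{-j}\}$ and $R_j=\{F>2^{-j-1}\}$. Then $\nu(R_j)\le4^{j+1}\theta r$. Apply Lemma 3(ii) to each $R_j$, with $p=3d$ and $u=y+j$. Outside an event of probability $Ce^{-y}$, for all $j$ and all $A\in\mathcal I_{3d}$ contained in $R_j$,

$$|Z(A)|\le C\Big(\sqrt{\beta_j\nu(A)}+\beta_j\Big),\qquad\nu(A)\le C(\Lambda(A)+\beta_j).\tag{7}$$

For positive $t\in B_j$, this applies to $A=\{|\varphi|>t\}$. Hence

$$\nu(\varphi^2)=\int_0^12t\,\nu(|\varphi|>t)\,dt\le C\Lambda(\varphi^2)+C\sum_j4^{-j}\beta_j,$$

which is the second half of (6).

For the first half, we use the pseudo-distance

$$\delta(\varphi,\varphi')=\int_{-1}^1|t|\,\nu\big(\{\varphi>t\}\triangle\{\varphi'>t\}\big)\,dt.$$

Since $\int_a^b|t|\,dt\ge(b-a)^2/4$ for $a\le b$, we have $\nu((\varphi-\varphi')^2)\le4\delta(\varphi,\varphi')$. On $\Psi$, $\delta$ is the measure of the symmetric difference of the subgraphs under $|t|1_{|t|\le F(z)}\,\nu(dz)\,dt$. This measure has mass $\nu(F^2)\le\theta r$.

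Haussler's theorem [Hau95] states that, under any probability measure, an $\epsilon$-separated family in a class of sets of VC dimension at most $d$ has at most $e(d+1)(2e/\epsilon)^d$ members. So there are deterministic sets $\Psi_j\subset\Psi$, with $\log|\Psi_j|\le C\beta_j$, such that each $\varphi\in\Psi$ has an approximation $\varphi_j\in\Psi_j$ with $\delta(\varphi,\varphi_j)\le4^{-j}r$.

Write $[\varphi]_j$ for the truncation of $\varphi$ to $[-2^{-j},2^{-j}]$, and set

$$a_j=\int_{B_j}\big(1_{\varphi>t}-1_{\varphi_j>t}\big)\,dt,\qquad l_j=[\varphi_{j+1}]_{j+1}-[\varphi_j]_{j+1}.$$

The functions $e_j=[\varphi]_j-[\varphi_j]_j$ satisfy $e_j-e_{j+1}=a_j+l_j$ and tend uniformly to $0$. Therefore

$$Z(\varphi)=Z(\varphi_0)+\sum_{j\ge0}\big(Z(a_j)+Z(l_j)\big).\tag{8}$$

For $t\in B_j$, the sets $\{\varphi_j\le t<\varphi\}$ and $\{\varphi\le t<\varphi_j\}$ belong to $\mathcal I_{3d}$ and lie in $R_j$. By (7), the Cauchy–Schwarz inequality, and $\int_{B_j}dt/|t|=2\log2$,

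$$|Z(a_j)|\le C\Big(\sqrt{\beta_j\,\delta(\varphi,\varphi_j)}+2^{-j}\beta_j\Big)\le C2^{-j}\Big(\sqrt{r\beta_j}+\beta_j\Big).$$

Next, $|l_j|\le2^{-j}$ and $\nu(l_j^2)\le5\cdot4^{-j}r$, and there are at most $|\Psi_j||\Psi_{j+1}|$ possible functions $l_j$. Apply Lemma 3(i) to each of them, with $u=y+j+\log(|\Psi_j||\Psi_{j+1}|)\le C\beta_j$. Treat the elements of $\Psi_0$ in the same way. Outside an event of probability $Ce^{-y}$,

$$|Z(l_j)|\le C2^{-j}\Big(\sqrt{r\beta_j}+\beta_j\Big),\qquad|Z(\varphi_0)|\le C\big(\sqrt{r\beta}+\beta\big).$$

Summing in (8) proves (6).

**Step 2: all envelopes.** Apply Step 1 to each $r=2^id$, $i\ge0$, and to each of its envelopes, with $y=x+i+d\log\theta+C'$. If the constant $C'$ is large enough, the total probability of failure is at most $e^{-x}$.

Put $D=d\log\theta+x$. Then $\beta\le C(D+di)$. Since $i=o(2^i)$, for every $\eta\in(0,1]$ we have

$$\beta\le\eta^2r+C_\eta D.$$

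Given $\varphi\in\Phi$, take the smallest $i$ such that $\nu(\varphi^2)\le r$. By (6),

$$r\le d+2\nu(\varphi^2)\le C(\Lambda(\varphi^2)+\beta).$$

For $\eta$ below a universal constant, it follows that $r\le C\Lambda(\varphi^2)+C_\eta D$. Using (6) again,

$$|Z(\varphi)|\le C(\eta r+\beta/\eta)\le C\eta\,\Lambda(\varphi^2)+C_\eta D.$$

Choose $\eta$ such that $C\eta\le\varepsilon$. □

### 5.4. Proof of Proposition 3

In cases 2 and 3, the set $\{g>tf\}$ meets each cell of the common refinement of the pieces of $f$ and $g$ in an interval. There are fewer than $2\ell$ such cells, so Assumption 2 holds. In case 1, $\{g>tf\}$ is an interval or a difference of two intervals, so it lies in $\mathcal I_2$.

Fix $f\in S_d$ and $r\ge d$. We construct envelopes for the functions $\varphi=\psi(g/f)1_{f>0}$ with $g\in S_d$ and $\nu(\varphi^2)\le r$.

**Case 1.** Let $K=\{f>0\}$. On $K$, the function $\varphi$ is constant on some subinterval and equals $-1$ elsewhere. If $\nu(K)\le4r$, take $F=1_K$.

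Otherwise, remove from each end of $K$ an interval of mass $2r$, and call the remainder $K'$. The subinterval meets both removed intervals, since $\nu(\varphi^2)\le r$. So $\varphi$ is constant on $K'$. The function $F=1_{K\setminus K'}+\sqrt{r/\nu(K')}\,1_{K'}$ is then an envelope, and $\nu(F^2)\le5r$.

The other cases rest on the following lemma.

**Lemma 4.** *Let $\nu$ be a finite atomless measure on an interval $K$, and let $v>0$. There is a Borel function $G$ on $K$ with*

$$\nu(G^2)\le Cv\log\big(e+\nu(K)/v\big),$$

*such that $|u|\wedge1\le G$ for every monotone or concave $u:K\to[-\infty,\infty)$ satisfying $\nu(u^2\wedge1)\le v$.*

*Proof.* Fix $t\in(0,1]$ and put $w=17v/t^2$, so that $\nu(|u|\ge t/4)<w$. We construct a set $W_t$, not depending on $u$, such that $\nu(W_t)\le4w$ and $|u|<t$ outside $W_t$.

If $\nu(K)\le2w$, take $W_t=K$. Otherwise, choose $a<b$ in $K$ leaving mass $w$ to the left of $a$ and mass $w$ to the right of $b$. Put $z_0=(a+b)/2$ and

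$$W_t=(K\setminus[a,b])\cup\{z\in[a,b]:\nu([z\wedge z_0,z\vee z_0])\le w\}.$$

Let $z\in K\setminus W_t$. If $u$ is monotone and $|u(z)|\ge t$, then $|u|\ge t$ on one whole side of $z$. That side has mass at least $w$, which is impossible.

If $u$ is concave, then $\{u>-t/4\}$ is an interval whose complement has mass less than $w$. It therefore contains $[a,b]$, and $u(z)>-t$. Suppose that $u(z)\ge t$. By concavity, $u\ge3t/8$ on $[(a+z)/2,(z+b)/2]$. This interval contains $z$ and $z_0$, so its mass exceeds $w$, which is again impossible.

Now take $G=\sup_{j\ge1}2^{1-j}1_{W_{2^{-j}}}$. It dominates $|u|\wedge1$, and

$$\nu(G^2)\le4\sum_{j\ge1}\min\{4^{-j}\nu(K),68v\}\le Cv\log\big(e+\nu(K)/v\big).\qquad\square$$

**Case 3.** Let $K_1,\dots,K_m$, with $m\le d$, be the traces of $\{f>0\}$ on the pieces of $f$. On each $K_j$ there is a function $u$, concave in a coordinate depending only on $f$, such that

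$$\tfrac16(|u|\wedge1)\le|\varphi|\le|u|\wedge1.$$

For $\mathcal L_\ell$, take $u=\log(g/f)$, so that $\varphi=\tanh(u/4)$.

For $\mathcal C_\ell$, take $u=\pm(g/f-1)$ and use $|\psi(y)|=|y-1|/(1+\sqrt y)^2$. If $f$ is constant on $K_j$, one of the two signs makes $u$ concave. If $f(z)=a+bz$ with $b\ne0$, use the coordinate $y=1/f(z)$. Then $g/f=y\,g((1/y-a)/b)$ is a perspective of $g$, and is convex or concave in $y$ as $g$ is in $z$.

Let $v_j$ be the smallest positive multiple of $r/d$ that is at least $\nu(\varphi^21_{K_j})$. Then $\sum_jv_j\le2r$, so the vector $(v_j)$ takes at most $\binom{2d}m\le4^d$ values. For each value, define $F$ on $K_j$ by Lemma 4 with $v=36v_j$, and set $F=0$ elsewhere. Jensen's inequality and the monotonicity of $v\mapsto v\log(e+n/v)$ give

$$\nu(F^2)\le C\sum_jv_j\log\Big(e+\frac{\nu(K_j)}{v_j}\Big)\le Cr\log\Big(e+\frac n{2r}\Big)\le Cr\log_+\frac nd.$$

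So the $d$-capacity is at most $C\log_+(n/d)$.

**Case 2.** We may assume $k\le\ell$, because $\mathcal M_{\ell,k}=\mathcal M_{\ell,\ell}$ for $k\ge\ell$ and $k\log_+(n/k)$ is non-decreasing in $k$.

Partition $\mathbb R$ into $n$ intervals of mass at most $1$. Select those that contain one of the at most $k$ points separating the monotone pieces of $g$. The number of possible selections is at most

$$\sum_{j\le k}\binom nj\le e^{2k\log_+(n/k)}.$$

Set $F=1$ on the selected intervals. This contributes at most $k\le r$ to $\nu(F^2)$. The rest of $\{f>0\}$ splits into at most $\ell+k\le d$ intervals on which $f$ is constant and $\varphi$ is monotone. Treat them as in case 3, with $u=\varphi$. The $d$-capacity is thus at most

$$C\log_+(n/d)\,\exp\Big(\frac{2k}d\log_+\frac nk\Big).\qquad\square$$

### 5.5. Proofs of Theorems 4 and 6

**Claim 1.** *Suppose that $\{f>0\}\in\mathcal I_d$ and that $\{g>uf\}\in\mathcal I_d$ for all $u>0$. Then $\psi(g/f)$ and $\psi(g/f)1_{f>0}$ belong to $\mathcal V_{3d}$.*

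*Proof.* Let $u=\psi^{-1}(t)$. For $t\in[0,1)$, the two functions exceed $t$ exactly on $\{g>uf\}$ and on $\{g>uf\}\cap\{f>0\}$, respectively. For $t\in(-1,0)$, both exceed $t$ exactly on $\{g>uf\}\cup\{f=0\}$. □

The first hypothesis follows from either of our assumptions, since $\{f>0\}=\{f>f/2\}$.

**Claim 2.** *Under Assumption 2, for $f\in S_d$, the subgraphs of $\Phi_d(f)$ have VC dimension at most $2d$.*

*Proof.* The points of a shattered set have distinct abscissas $z_1<\dots<z_q$, all in $\{f>0\}$. Let $g\in S_d$ pick out the points of odd index, and $g'\in S_d$ those of even index. Then $g>g'$ at the former and $g<g'$ at the latter. As $\{g>g'\}\in\mathcal I_d$, we get $q\le2d$. □

*Proof of Theorem 4.* Fix $f\in\bar S$ and put $x=n\xi$. For each $d\ge d(f)$, the claims allow us to apply Theorem 2 to $\Phi_d(f)$, with $3d$ in place of $d$, $\varepsilon=1/12$, and $x+d$ in place of $x$.

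Moreover, by (5), with probability at least $1-e^{-x-1}$, all $g$ satisfy

$$Z\big(\psi(g/f)1_{f=0}\big)\le N(f=0)\le2\Lambda(f=0)+x+1\le4nh^2(s,f)+x+1.$$

Since $e^{-1}+\sum_{d\ge1}e^{-d}<1$, all these bounds hold together with probability at least $1-e^{-x}$.

For $g\in\bar S$, use the bound with $d=d(f)\vee d(g)$. If $L_0$ is large enough, Lemma 1 yields

$$T(f,g)\le\tfrac{43}6h^2(s,f)-\tfrac16h^2(s,g)+\mathrm{pen}(f)+\mathrm{pen}(g)+L_0\xi.$$

Put $B=\frac{43}6h^2(s,f)+2\,\mathrm{pen}(f)+L_0\xi$. The last display gives $\gamma(f)\le B$. By antisymmetry of $T$, it also gives

$$\gamma(\hat s)\ge-T(f,\hat s)-\mathrm{pen}(f)+\mathrm{pen}(\hat s)\ge\tfrac16h^2(s,\hat s)-B.$$

Hence $h^2(s,\hat s)\le12B+6/n$. This proves (2), since $\mathrm{pen}(f)\ge1/n$. Integrating in $\xi$ and using $L_0/n\le\mathrm{pen}(f)$ gives (3). □

*Proof of Theorem 6.* Work on the event of Theorem 1 with $x=n\xi$, and put

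$$B(f)=\tfrac{19}6h^2(s,f)+C\,\frac{d_S(f)}n\log_+\frac{\hat n}{d_S(f)}+C\xi.$$

By Claim 1, Lemma 1, and the inequality $\sqrt{ab}\le\eta a+b/(4\eta)$, we have $T(f,g)\le B(f)-\frac16h^2(s,g)$ for all $f\in\bar S$ and $g\in S$. As above, $h^2(s,\hat s)\le12B(f)+6/n$ for all $f\in\bar S$. □

### 5.6. Proof of Theorem 5

The upper bound is Corollary 1. For the lower bound, we use one construction twice.

Let $1\le m\le n$. Take consecutive intervals $I_1,\dots,I_m$ with union $[0,\tau)$, where $I_b$ has length $4^b/m$. Set $s_0=4^{-b}$ on $I_b$, so that $\int_{I_b}s_0=1/m$.

Let $J_0$ be a large universal integer. Choose intervals $K_{b,j}\subset I_b$, $1\le j\le J$, of relative length $p_j$, in one of two ways.

- (A) $J=J_0\vee\lfloor\frac14\log(n/m)\rfloor$, and $K_{b,j}$ is the initial segment of $I_b$ with $p_j=4^{-j}$.
- (B) $J=J_0\vee\lfloor\sqrt{n/m}\rfloor$, and the $K_{b,j}$ partition $I_b$, with $p_j=1/J$.

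Put $\phi_{b,j}=p_j^{-1/2}(1_{K_{b,j}}-p_j1_{I_b})$. In both cases, for $i\ne j$,

$$\int\phi_{b,j}s_0=0,\qquad\frac3{4m}\le\int\phi_{b,j}^2s_0\le\frac1m,\qquad\int\phi_{b,i}\phi_{b,j}s_0\le\frac1{2m}.\tag{9}$$

Let $a^2=c_0m\log J/n$. In both cases $\max_jp_j^{-1}\log J\le Cn/m$. So $|a\phi_{b,j}|\le1/2$ if the universal constant $c_0$ is small enough. For $\omega\in\{1,\dots,J\}^m$, define on $[0,\tau)$

$$s_\omega=s_0\Big(1+a\sum_{b=1}^m\phi_{b,\omega_b}\Big).$$

In frameworks 1 and 3, extend $s_0$ and $s_\omega$ by $0$. In framework 3, use the two-state process started from $1$. In framework 2, extend them by $4^{-m-1}$ on $[\tau,\infty)$ and censor at time $\tau$.

In case (A), $s_\omega$ is non-increasing and lies in $\mathcal M_{2m+1,0}$. In case (B), it lies in $\mathcal M_{3m+1,2m-1}$.

A Hamming ball of radius $m/2$ has at most $2^mJ^{m/2}$ elements. For $J_0\ge16$, there is therefore a set $\Omega$ of at least $J^{m/4}$ words at mutual distances larger than $m/2$. Let $h_0^2(f,g)=\frac12\int_0^\tau(\sqrt f-\sqrt g)^2$. By (9), for distinct $\omega,\omega'\in\Omega$,

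$$h_0^2(s_\omega,s_{\omega'})\ge\frac1{12}\int_0^\tau\frac{(s_\omega-s_{\omega'})^2}{s_0}\ge\frac{a^2}{48}.$$

In the three frameworks, the Kullback–Leibler divergence of the law of the data under $s_\omega$ from the law under $s_0$ is

$$\int_0^\tau\Big(s_\omega\log\frac{s_\omega}{s_0}-s_\omega+s_0\Big)\,\mathbb E_\omega Y\le n\int_0^\tau\frac{(s_\omega-s_0)^2}{s_0}\le na^2\le4c_0\log|\Omega|.$$

By Fano's inequality, any rule for identifying a uniformly drawn $\omega\in\Omega$ errs with probability at least $1-4c_0-\log2/\log|\Omega|$. This is at least $0.9$ for suitable $J_0$ and $c_0$. So any estimator satisfies $h_0^2(s_\omega,\tilde s)\ge a^2/192$ with probability at least $0.9$.

In framework 1, $h\ge h_0$. In frameworks 2 and 3, $h^2\ge Vh_0^2$, where $V$ is the proportion of individuals with no event before $\tau$. Since $\int_0^\tau s_\omega=1$, we have $\mathbb E_\omega V=e^{-1}$. Hence $\mathbb P_\omega(V\ge1/6)\ge e^{-1}-1/6>0.2$. In every framework, it follows that

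$$\max_{\omega\in\Omega}\mathbb E_\omega[h^2(s_\omega,\tilde s)]\ge c\,\frac{m\log J}n.$$

Use (A) with $m=\lfloor(\ell-1)/2\rfloor\in[\ell/4,\ell]$ to obtain the first term of $R_n(\ell,k)$. If $k\ge1$, use (B) with $m=\lfloor(k+1)/2\rfloor\wedge\lfloor(\ell-1)/3\rfloor\in[k/6,k]$ to obtain the second. □

### 5.7. Proof of Proposition 7

Let $m=\frac12\log n$, $p=e^{-m}$, and $J=\lceil1/p\rceil$. Let $\mathcal U_0$ consist of the functions $s_j=1_{(0,j]}$, $0\le j\le J$.

Under $\mathbb P_j$, run a Poisson process of intensity $ms_j$. Stop it at the first integer $i\ge1$ such that $(i-1,i]$ contains no event, or at time $J$ if that comes first. Call the stopping time $\sigma$. This is framework 4 with $Y=m1_{(0,\sigma]}$, and $\mathbb E_j\hat n\le mJ\le n$.

For $1\le i\le J$, let $A_i$ be the event that $\sigma=i$ and $(i-1,i]$ contains no event. Then

$$\mathbb P_{i-1}(A_i)=(1-p)^{i-1},\qquad\mathbb P_J(A_i)=p(1-p)^{i-1}.$$

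Given $A_i$, the data have the same law under $\mathbb P_{i-1}$ and $\mathbb P_J$. Moreover, on $A_i$,

$$h^2(s_{i-1},\tilde s)+h^2(s_J,\tilde s)\ge\tfrac12h^2(s_{i-1},s_J)=\frac m{4n}.$$

The events $A_i$ are disjoint, so

$$\mathbb E_J[h^2(s_J,\tilde s)]+p\sum_{i=1}^J\mathbb E_{i-1}[h^2(s_{i-1},\tilde s)]\ge\frac m{4n}\big(1-(1-p)^J\big)\ge\frac{(1-e^{-1})\log n}{8n}.$$

The weights on the left sum to $1+pJ\le3$, and $(1-e^{-1})/24>1/40$. □
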